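# CONVEX AND STRAIGHT CONTOURS OF THE POSTERIOR EXPECTATION OF A BERNOULLI ARM

Claude

*Autonomous unpublished manuscript*

The success probability $\rho$ of a Bernoulli arm has a distribution proportional to $\rho^r(1-\rho)^{r'}d\mu(\rho)$. Here $\mu$ is a measure on $(0,1)$ with at least three points of support, and the real pair $(r,r')$ ranges over the interior of the region of integrability. Joshi asserted that the contours of the expectation of $\rho$ are always convex, and hence that a less observed arm keeps its lead when both arms receive the same favourable data. We show that each assertion holds if and only if $\mu$ is carried by an interval $(0,b)$ and has there a positive $C^1$ density $f$ with $\rho(1-\rho)\,d\log f/d\rho$ concave. The same condition characterizes the measures for which a sample never takes the expectation below both its previous value and the sample mean. This criterion is proved for every regular one-parameter exponential family. For Bernoulli arms we also show that four straight contours force $\mu$ to be of beta form, and that three do not.

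**1. Introduction.** Joshi [8] based his attack on Berry's Conjecture B [2] upon a comparison of two arms which receive the same additional data. We determine the prior measures for which that comparison is valid. A star marks a formula or statement of [8].

An arm is in state $x=(r,r')$ if its success probability has the distribution

$$dP_x(\rho)\propto \rho^r(1-\rho)^{r'}\,d\mu(\rho),\qquad 0<\rho<1. \tag{1}$$

Write $m(x)=E(\rho\mid r,r')$ and call the level curves of $m$ *contours*. Lemma 2.1\* says that the slope $A=dr/dr'$ of a contour is non-decreasing along it. Theorem 2.1\* says that, for vectors $y,z$ with nonnegative coordinates,

$$m(x+z)\le m(x)\le m(x+z+y)\quad\Longrightarrow\quad m(x+y)\ge m(x+z+y). \tag{2}$$

Here $x$ is the less observed arm, $x+z$ is the other arm, and $y$ is the common sample.

These statements are not true for all $\mu$. Let $\mu$ be uniform on $\{\frac14,\frac12,\frac34\}$, and take $x=(4,6)$ and $y=z=(2,3)$. To four decimals,

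$$m(x)=0.4117,\qquad m(x+y)=m(x+z)=0.4109,\qquad m(x+z+y)=0.4173,$$

contrary to (2). The slip in [8] is that the two terms on the right of (17)\* have opposite signs, so (18)\* does not follow. For beta measures, on the other hand, all contours are straight and (2) holds.

QUESTION. For which $\mu$ are the contours convex, and for which does (2) hold? How many contours can be straight if $\mu$ is not a beta measure?

Suppose that $\mu$ has at least three points of support, and let $x$ range over the interior of Berry's possibility region. Theorem 3.1 shows that convexity and (2) are each equivalent to the following condition: $\mu$ is carried by an interval $(0,b)$, $b\le1$, on which it has a positive $C^1$ density $f$, and

$$\rho(1-\rho)\,\frac{d}{d\rho}\log f(\rho)\quad\text{is concave.} \tag{3}$$

No smoothness of $\mu$ is assumed in advance. Thus the densities proportional to $1+\rho$ and $e^{\rho}$ satisfy (2), while their mirror images do not. Theorem 4.1 shows that the answer to the second question is three.

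Diaconis and Ylvisaker [5] characterized conjugate priors by linearity of the posterior expectation. Our hypotheses prescribe no formula for it. Whether it lies between the prior mean and the data has been studied by Chambers and Healy [3] for symmetric additive errors, and by Chen, Gong and Xie [4] for several parameters. Yu [12] compared the values of bandits at a fixed prior mean. The closest result known to me is that of Bayraktar and Wang [1]: in an exponential family, distinct contours spread apart. This extends an inequality of Berry [2] and appears below as Lemma 2.2. It compares the slopes of different contours, and does not determine how a single contour bends. Condition (3) has an analogue in statistical mechanics, the Ellis–Newman condition [6] for the GHS inequality.

**2. Contours of the posterior expectation.** In Sections 2 and 3 the observations come from any nondegenerate exponential family with densities $e^{\theta X-\psi(\theta)}$ whose natural parameter space $\Theta$ is an open interval. Put $\rho=\psi'(\theta)$ and $M=\psi'(\Theta)$, and let $\theta_c$ be the point at which $\rho=c$. We use $\theta$ and $\rho$ as two coordinates on the same space. Unless otherwise stated, densities and derivatives on this space are taken with respect to $\theta$. For $c\in M$ let

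$$\ell_c(\theta)=\int_{\theta_c}^{\theta}(\psi'(\xi)-c)\,d\xi .$$

This function is nonnegative and strictly convex. It tends to infinity at both ends of $\Theta$, by convexity at an infinite end and by Fatou's lemma at a finite one.

Given a measure $\mu$ on $\Theta$, let $\Omega$ be the interior of the convex set of $x=(s,t)$ for which $\int(1+|\rho|)e^{s\theta-t\psi}d\mu<\infty$.

ASSUMPTION 2.1. Throughout, $\Omega$ is not empty and $\mu$ has at least three points of support.

For $x\in\Omega$ let $P_x$ be the probability measure proportional to $e^{s\theta-t\psi}\mu$, let $E_x$ be its expectation, and let $m(x)=E_x\rho$. Since $x$ is an interior point, $1+|\rho|$ times any polynomial in $\theta$ and $\psi$ is integrable, and we may differentiate under the integral sign.

A *sample* is a vector $y=n(d,1)$ with real $n>0$ and $d\in M$. Its mean is $\bar y=d$. Adding $y$ to $x$ multiplies $P_x$ by a constant times $e^{-n\ell_d}$, so $x+y\in\Omega$. In the Bernoulli case $\psi=\log(1+e^\theta)$ and $(s,t)=(r,r+r')$.

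We have $\partial m/\partial s=\operatorname{Cov}_x(\rho,\theta)>0$ and $\partial m/\partial t=-\operatorname{Cov}_x(\rho,\psi)$. Define

$$p=p(x)=\frac{\operatorname{Cov}_x(\rho,\psi)}{\operatorname{Cov}_x(\rho,\theta)},\qquad H=\psi-p\theta-E_x(\psi-p\theta).$$

In the Bernoulli case $A=p/(1-p)$. The function $H$ is strictly convex in $\theta$, and

$$H'=\rho-p,\qquad E_xH=E_x(\rho H)=0. \tag{4}$$

Let $S\subset M$ be the support of $\mu$, and put $a=\inf S$, $b=\sup S$ and $J=(a,b)$. For $c\in J$ let

$$c_-=\sup\{v\in S:v<c\},\qquad c_+=\inf\{v\in S:v>c\}.$$

Let $\langle v,w\rangle$ be the slope of the chord of $\psi$ between $\theta_v$ and $\theta_w$, with $\langle v,v\rangle=v$. It is strictly increasing in each argument.

LEMMA 2.1. *For each $c\in J$ the contour $\{m=c\}$ is the graph $s=\sigma_c(t)$ of a smooth function on an interval $(t_c,\infty)$, where $-\infty\le t_c<\infty$. Any two of its points differ by a sample. Moreover*

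$$\sigma_c'=p,\qquad \sigma_c''=-\frac{E_x[(\rho-c)H^2]}{\operatorname{Cov}_x(\rho,\theta)}, \tag{5}$$

$$\lim_{t\to\infty}\sigma_c(t)/t=\langle c_-,c_+\rangle . \tag{6}$$

PROOF. The sign of $m(x+n(d,1))-c$ is that of

$$\int(\rho-c)\exp\{-n[\ell_d(\theta)-\ell_d(\theta_c)]\}\,dP_x . \tag{7}$$

Let $d>\langle c_-,c_+\rangle$. The infimum of $\ell_d$ over the part of $S$ below $c$ is its value at $c_-$. The infimum over the part above $c$ is strictly smaller. To see this, use the point $c_+$ if $c_-<c_+$, and a point of $S\cap(c,d)$ otherwise. Hence (7) is positive for large $n$. Likewise it is negative for large $n$ if $d<\langle c_-,c_+\rangle$. In particular $m$ takes the value $c$.

Now let $m(x)=c$ and fix $n>0$. The integrand of (7) increases with $d$. As $d\uparrow\sup M$, its limit exceeds $\rho-c$ at every $\theta\ne\theta_c$. By monotone convergence (7) is positive for some $d$. Similarly it is negative for some $d$, so it vanishes for some $d$.

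Since $\partial m/\partial s>0$, the implicit function theorem now gives the first two assertions and $\sigma_c'=p$. The first paragraph then gives (6).

Along the contour, $(d/dt)E_x\phi=-E_x(\phi H)$ for a fixed function $\phi$. Differentiating the identity $E_x[(\rho-c)(\psi-\sigma_c'\theta)]=0$ and using (4) gives the formula for $\sigma_c''$, which corresponds to (13)\*. ∎

LEMMA 2.2 (Berry [2]; Bayraktar and Wang [1]). *We have $p\in M$ and $\partial p/\partial s\ge0$. In the Bernoulli case the inequality is strict.*

PROOF. The general argument is that of [1]. Write each covariance in the definition of $p$ as a double integral. Then $p$ is the mean of $\psi'(\xi)$ under the probability measure proportional to

$$(\psi'(\beta)-\psi'(\alpha))^+\,1_{\{\alpha<\xi\}}1_{\{\xi<\beta\}}\;dP_x(\alpha)\,d\xi\,dP_x(\beta).$$

Consequently $p\in M$ and $\partial p/\partial s=\operatorname{Cov}(\psi'(\xi),\alpha+\beta)$. Each of the three factors satisfies $F(v\vee w)F(v\wedge w)\ge F(v)F(w)$, and so does their product. Under a density with this property relative to a product measure, non-decreasing functions are nonnegatively correlated (the FKG inequality; see [9]). This proves the inequality.

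In the Bernoulli case, direct differentiation and (4) give

$$\operatorname{Cov}_x(\rho,\theta)\,\partial p/\partial s=E_x(\phi H),\qquad \phi=(\rho-m)\log\frac{\rho}{1-\rho}.$$

The function $\phi$ is strictly convex in $\rho$. The function $H=\ell_p-E_x\ell_p$ has two zeros $\rho_1<\rho_2$. By (4) we may subtract from $\phi$ the affine function of $\rho$ which agrees with it at these zeros. The integrand is then positive except at two points, and Assumption 2.1 applies. ∎

**3. Convex contours.** We say that $\mu$ has a *concave score* if it is carried by $\{\rho\in M:\rho<b\}$, has on the whole of this set a positive $C^1$ density $g$, and $g'/g$ is a concave function of $\rho$. In the Bernoulli case $g=\rho(1-\rho)f$, so this is condition (3).

LEMMA 3.1. *If $\mu$ has a concave score, then $E_x[(\rho-m(x))H^2]\le0$ for all $x\in\Omega$.*

PROOF. Passing from $\mu$ to $P_x$ adds $s-t\rho$ to the score. We may therefore let $g$ denote the density of $P_x$. Put $m=m(x)$ and

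$$w(\theta)=\int_{\{\xi>\theta\}}(\psi'(\xi)-m)\,dP_x(\xi),\qquad \tau=w/g .$$

Thus $\tau$ is a kernel of the type used by Stein [11]. The function $w$ is positive inside the supporting interval and tends to zero at both its ends. At the lower end $\liminf g=0$, because $|\rho-m|g$ is integrable there while $|\rho-m|=|\ell_m'|$ is not.

We claim that $\tau$ is non-increasing. Otherwise there are $\kappa>0$ and $\xi_1<\xi_2$ such that $F=g-\kappa w$ satisfies $F(\xi_1)>0>F(\xi_2)$. Now $\liminf F=0$ at the lower end and $\liminf F\ge0$ at the upper end. By the mean value theorem, $F'$ takes the signs $+,-,+$ in that order. But

$$F'/g=g'/g+\kappa(\rho-m)$$

is concave in $\rho$, so this is impossible.

Write $H^2(\theta)=H^2(\theta_m)+\int_{\theta_m}^\theta 2HH'$. Since $H^2$ has finitely many intervals of monotonicity and $|\rho-m|H^2$ is integrable, Fubini's theorem applies and gives

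$$E_x[(\rho-m)H^2]=2E_x[\tau(\rho-p)H]. \tag{8}$$

If $H$ changed sign at most once in $J$, its product with some nonzero affine function of $\rho$ would be positive almost everywhere, contrary to (4). So $H$ has two zeros $\rho_1<\rho_2$ in $J$, and has the sign of $(\rho-\rho_1)(\rho-\rho_2)$. By Rolle's theorem $p=\alpha\rho_1+(1-\alpha)\rho_2$ with $0<\alpha<1$. Let $\tau_i$ be the value of $\tau$ at $\rho_i$. By (4),

$$E_x[\tau(\rho-p)H]=\alpha E_x[(\tau-\tau_2)(\rho-\rho_1)H]+(1-\alpha)E_x[(\tau-\tau_1)(\rho-\rho_2)H].$$

Both integrands are non-positive, because $\tau$ is non-increasing. The lemma follows from (8). ∎

In the next lemma, $\mu'$ is the derivative of $\mu$ with respect to $\theta$ in the sense of distributions. For continuous $w$, the inequality $\mu'\ge w\mu$ on an interval means that $\exp(-\int w\,d\theta)\,\mu$ has a non-decreasing density there.

LEMMA 3.2. *Let $x=(s,t)\in\Omega$ and let $I\subset M$ be an open interval. If $m(x+n(c,1))\ge c$ for all $c\in I$ and $n>0$, then $\mu'\ge(t\rho-s)\mu$ on $I$. The same holds with both inequalities reversed.*

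PROOF. Let $V(c)=\psi''(\theta_c)$ and $Q(\rho,c)=(\rho-c)/(\theta-\theta_c)$. The function $Q$ is smooth and symmetric, with $Q(c,c)=V(c)$. Hence $\partial Q/\partial c=\frac12\,dV/dc$ on the diagonal. Also $\partial\ell_c/\partial c=\theta_c-\theta$.

For smooth $\varphi\ge0$ with compact support in $I$, integration by parts gives

$$K_n:=\frac{n^{3/2}}{\sqrt{2\pi}}\int\varphi(c)(\rho-c)e^{-n\ell_c}\,dc=-\sqrt{\frac n{2\pi}}\int\frac{\partial(\varphi Q)}{\partial c}\,e^{-n\ell_c}\,dc .$$

The hypothesis implies $E_xK_n\ge0$.

As a function of $c$, $\ell_c(\theta)$ has minimum zero at $c=\rho$, with second derivative $1/V(\rho)$. By Laplace's method, boundedly on compact sets,

$$K_n\to-\sqrt V\Big(V\frac{d\varphi}{d\rho}+\frac{\varphi}{2}\frac{dV}{d\rho}\Big)=-(\varphi\sqrt V)' .$$

Outside a compact neighbourhood of the support of $\varphi$ we have $|K_n|\le Cn^{3/2}e^{-n\delta}(1+|\rho|)$ for some $\delta>0$. Therefore $E_x(\varphi\sqrt V)'\le0$ for every such $\varphi$. This says that $P_x'\ge0$ on $I$, which is the assertion. The reversed case is identical. ∎

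THEOREM 3.1. *Under Assumption 2.1 the following are equivalent.*

(a) *The implication (2) holds for all $x\in\Omega$ and all samples $y,z$.*

(b) *Every $\sigma_c$ is convex.*

(c) *$m(x+y)\ge\min\{m(x),\bar y\}$ for all $x\in\Omega$ and all samples $y$.*

(d) *Every $P_x$ has a non-decreasing density with respect to $\theta$ on $\{\rho<m(x)\}$.*

(e) *$\mu$ has a concave score.*

COROLLARY 3.1. *Under Assumption 2.1, $m(x+y)$ lies weakly between $m(x)$ and $\bar y$ for all $x\in\Omega$ and all samples $y$ if and only if $d\mu=Ce^{\alpha\theta-\beta\psi}d\theta$ on $\Theta$ for some real $\alpha,\beta$. In the Bernoulli case, a measure symmetric about $\frac12$ satisfies* (a) *only if it is of this form.*

PROOF. Lemma 3.1 and (5) show that (e) implies (b). Lemma 3.2, with $I=\{c\in M:c<m(x)\}$, shows that (c) implies (d). Four implications remain.

*(a) implies (b).* Take $x$, $x+z$, $x+z+y$ on the contour of level $c$, with second coordinates $t$, $t+n$, $t+2n$. By (2), $m(x+y)\ge c$. That is,

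$$\sigma_c(t)+\sigma_c(t+2n)-\sigma_c(t+n)\ge\sigma_c(t+n),$$

so $\sigma_c$ is convex.

*(b) implies (a).* This is in substance the deduction made in [8]. Let $x=(s,t)$, $z=(z_1,j)$ and $y=(y_1,n)$ satisfy the hypothesis of (2). Put $c=m(x)$ and $d=m(x+y)$. By that hypothesis and convexity,

$$z_1\le\sigma_c(t+j)-\sigma_c(t)\le\sigma_c(t+n+j)-\sigma_c(t+n). \tag{9}$$

If $d<c$, then $s+y_1<\sigma_c(t+n)$. Adding (9) gives $m(x+y+z)<c$, which is excluded. So $d\ge c$, and by Lemma 2.2, $\sigma_d'\ge\sigma_c'$ on $[t+n,\infty)$. As $s+y_1=\sigma_d(t+n)$, (9) gives $s+y_1+z_1\le\sigma_d(t+n+j)$. This is the conclusion of (2).

*(b) implies (c).* We first show that $S\supset J$. By convexity and (6),

$$\langle c_-,c_+\rangle=\sup_t\sigma_c'(t). \tag{10}$$

Since $\sigma_c'(t)$ is continuous on an open set of pairs $(c,t)$, the quantity (10) is lower semicontinuous in $c$. Let $c\in S\cap J$. At each level below $c$ this quantity is at most $\langle c_-,c\rangle$. Hence $\langle c_-,c_+\rangle\le\langle c_-,c\rangle$, and so $c_+=c$.

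It follows that a component of $J\setminus S$ can only have left endpoint $a$, and then $a$ is an isolated atom. For $c$ in such a component, $m(s,t)-c$ has the sign of

$$\int_{\{\rho>c\}}(\rho-c)\,e^{s(\theta-\theta_a)-t(\psi-\psi(\theta_a))}\,d\mu-(c-a)\mu\{a\}.$$

This is strictly convex in $(s,t)$, because $\mu$ has three points of support and no three points of the graph of $\psi$ are collinear. Thus $m<c$ at the midpoint of any two points of the contour, contrary to (b).

So $S\supset J$, and (10) gives $p(x)\le m(x)$ everywhere. The derivative of $m(x+n(d,1))$ with respect to $n$ is $\operatorname{Cov}(\rho,\theta)(d-p)$. It is positive whenever $m<d$, and (c) follows.

*(d) implies (e).* Since $m$ takes every value in $J$, (d) shows that $\mu$ has a density $g$ on $\{\rho<b\}$, and that $g$ is positive on $J$. Our candidate for the score is

$$u(c)=\sup\{tc-s:\ (s,t)\in\Omega,\ m(s,t)>c\},\qquad c\in J. \tag{11}$$

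It is lower semicontinuous, with values in $(-\infty,\infty]$. Note that for $c\in M$ and real $k$, the point $(ct-k,t)$ lies in $\Omega$ for large $t$, since it then differs from a fixed point of $\Omega$ by a sample.

*Step 1.* For a continuous function $w$ on an open subinterval of $J$,

$$w\le u\quad\Longrightarrow\quad\mu'\ge w\mu. \tag{12}$$

Indeed, given $c$ and $\epsilon>0$, choose $(s,t)$ with $m(s,t)>c$ and $tc-s>w(c)-\epsilon$. By (d), $\mu'\ge(t\rho-s)\mu\ge(w-\epsilon)\mu$ near $c$. As $c$ and $\epsilon$ are arbitrary, (12) follows.

In particular $u$ is not infinite throughout any interval. Otherwise $ge^{-k\theta}$ would be non-decreasing there for every $k$.

*Step 2: $u$ is finite and concave.* Let $c_1<c_2$ lie in $J$, and let $L$ be affine with $L(c_i)\le u(c_i)$ for $i=1,2$. We claim that $L\le u$ on $[c_1,c_2]$. If not, then for small $\epsilon>0$ the function

$$u(\rho)-L(\rho)+\epsilon(\rho-c_1)(c_2-\rho)$$

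attains a negative minimum at an interior point $c$. So $u(c)$ is finite, and for some $\beta$,

$$u(\rho)\ge u(c)+\beta(\rho-c)+\epsilon(\rho-c)^2\quad\text{near }c .$$

By (12), a version of $G=g\exp\{-u(c)\theta-\beta\ell_c\}$ is strictly increasing on an interval $\{\ell_c\le\delta\}$, $\delta>0$.

Put $x_t=(ct-u(c),t)$. The sign of $m(x_t)-c$ is that of $\int(\rho-c)e^{-u(c)\theta-t\ell_c}d\mu$. Let $\theta^-(v)<\theta^+(v)$ be the roots of $\ell_c=v$. The set $\{\ell_c\le\delta\}$ contributes

$$\int_0^\delta e^{-(t-\beta)v}\,[G(\theta^+(v))-G(\theta^-(v))]\,dv\ \ge\ Ce^{-t\delta/2},\qquad C>0,$$

for large $t$. Its complement contributes $O(e^{-t\delta})$. So $m(x_t)>c$ for large $t$. Decreasing the first coordinate of $x_t$ slightly gives a point with $m>c$ and $tc-s>u(c)$, contrary to (11). This proves the claim.

By the claim, one infinite value of $u$ would make $u$ infinite on an interval. Hence $u$ is finite, concave and continuous.

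*Step 3: $g'=ug$ on $J$.* By (12), $\mu'\ge u\mu$. Given $c_0\in J$ and $\epsilon>0$, choose $x=(s,t)\in\Omega$ with $tc_0-s=u(c_0)+\epsilon$. For $c$ near $c_0$,

$$u(c)<tc-s<u(c)+2\epsilon .$$

Adding $n(c,1)$ to $x$ leaves $tc-s$ unchanged, so $m(x+n(c,1))\le c$ by (11). Lemma 3.2 gives $\mu'\le(u+2\epsilon)\mu$ near $c_0$. Therefore $\mu'=u\mu$ on $J$, and $g$ may be taken to be $C^1$.

*Step 4: the endpoints.* Being concave, $u$ is bounded above near any finite endpoint of $J$.

Suppose that $a\in M$. Starting from a point of $\Omega$, we may then decrease $s$ indefinitely without leaving $\Omega$, and always $m(s,t)>a$. By (11), $\liminf_{c\downarrow a}u(c)\ge ta-s$ for all these $s$, which is impossible. So $a=\inf M$.

Finally, suppose that $b\in M$ is an atom. By Step 3, $g\le C$ near $b$. Fix a real $k$ and put $x_t=(bt-k,t)$. Since $\int_{\{\rho<b\}}(b-\rho)e^{-t\ell_b}d\theta=1/t$,

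$$0<b-m(x_t)\le\frac1{\mu\{b\}}\int(b-\rho)e^{-k(\theta-\theta_b)-t\ell_b}\,d\mu\le\frac{C+o(1)}{t\,\mu\{b\}} .$$

By (11) and continuity, $u(m(x_t))\ge k-t(b-m(x_t))$. Hence $\limsup_{c\uparrow b}u(c)\ge k-C/\mu\{b\}$ for every $k$, which is again impossible. This proves (e), and with it the theorem.

For the corollary, apply the theorem both to $\mu$ and to its image under $\theta\mapsto-\theta$, using the family of $-X$ for the latter. The two conditions (e) together say that $g$ is positive on all of $\Theta$ and that $g'/g$ is affine in $\rho$. For a symmetric measure in the Bernoulli case the two conditions coincide. ∎

*Note 3.1.* In the Bernoulli case, (a) extends to vectors $y,z$ with a zero coordinate in the $(r,r')$ plane, as allowed in [8]. For $z$ this follows from the strict monotonicity of $m$ in $r$ and in $r'$. For $y$, replace it by $y+(\epsilon,\epsilon^2)$, which preserves the hypothesis of (2) for small $\epsilon$, and let $\epsilon\downarrow0$.

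*Note 3.2.* In the Bernoulli case it is enough to require (c) for samples with whole numbers of successes and failures, $x$ still ranging over $\Omega$. Let $\varphi\ge0$ be smooth with compact support in $(0,m(x))$, and let $B_n\varphi$ be its Bernstein polynomial. Then

$$\rho(1-\rho)\frac{d}{d\rho}B_n\varphi=\sum_j\varphi(j/n)(j-n\rho)\binom nj\rho^j(1-\rho)^{n-j}$$

has non-positive $P_x$-integral. It converges uniformly to $\rho(1-\rho)\,d\varphi/d\rho$, and (d) follows.

**4. Straight contours.** We return to Bernoulli arms, so that $\Theta$ is the real line. A contour is *straight* if $\sigma_c$ is affine. The measure $\mu$ is of *beta form* if $d\mu=C\rho^{\alpha-1}(1-\rho)^{\beta-1}d\rho$ on $(0,1)$ with $\alpha,\beta$ real.

A straight contour will impose a symmetry on $\mu$. The passage from a transform vanishing on a line to an involution is used by Jaming and Kellay [7] for Fourier transforms of measures on curves. The rescaling of a map close to the identity by an expanding map is a familiar device in one-dimensional dynamics; compare Nakai [10].

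Fix $0<p_1<p_2<p_3<1$, and put $q_i=1-p_i$ and $\omega_i=q_i/p_i$. Thus $\omega_1>\omega_2>\omega_3$. Let $\iota_i$ be the decreasing involution of the line which preserves $\ell_{p_i}$. It exchanges the two ends of each chord of $\psi$ of slope $p_i$. Write $\varepsilon(X)=\log(1+e^{-X})$. For large $X$ and $Y$, the relation $\iota_i(X)=-Y$ reads

$$q_iX+\varepsilon(X)=p_iY+\varepsilon(Y). \tag{13}$$

Away from the fixed point of $\iota_i$,

$$|\iota_i'|=|\rho-p_i|\,/\,|\rho\circ\iota_i-p_i|. \tag{14}$$

Call a function *small* at $+\infty$ or $-\infty$ if it and its first two derivatives are $O(e^{-\eta|\theta|})$ there, for some $\eta>0$. By (13) and (14), $\iota_i(\theta)+\omega_i\theta$ is small at $+\infty$, and $\iota_i(\theta)+\theta/\omega_i$ is small at $-\infty$. Define

$$U=\iota_2\iota_1,\qquad W=(\iota_3\iota_2\iota_1)^2,\qquad \gamma=\omega_1/\omega_2>1 .$$

Then $U(\theta)-\gamma\theta$ and $W^{\pm1}(\theta)-\theta$ are small at $+\infty$. A fixed point of $U$ would give a chord or tangent with two different slopes. So $U(\theta)>\theta$ everywhere, and every forward orbit of $U$ tends to $+\infty$.

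A fixed point of $W$ is a hexagon inscribed in the graph of $\psi$ with opposite sides parallel. On a parabola every starting point would give such a hexagon, by Pascal's theorem. The Bernoulli curve behaves differently.

LEMMA 4.1. *If $W$ has arbitrarily large fixed points, then*

$$p_2=\tfrac12\quad\text{and}\quad p_1+p_3=1. \tag{15}$$

PROOF. Denote a large fixed point and its successive images under $\iota_1,\iota_2,\iota_3,\iota_1,\iota_2$ by

$$X_2,\ -Y_3,\ X_1,\ -Y_2,\ X_3,\ -Y_1 .$$

Then (13) holds for $(X,Y)=(X_j,Y_k)$ whenever $(i,j,k)$ is a permutation of $(1,2,3)$. With $T=X_2/\omega_2$ we have $X_j=\omega_jT+o(1)$ and $Y_k=\omega_i\omega_jT+o(1)$.

Take logarithms in the six equations, multiply each by the sign of its permutation, and add. The terms $\log q_i$, $\log p_i$, $\log X_j$ and $\log Y_k$ cancel, leaving

$$\sum\operatorname{sgn}(ijk)\log\Big(1+\frac{\varepsilon(X_j)}{q_iX_j}\Big)=\sum\operatorname{sgn}(ijk)\log\Big(1+\frac{\varepsilon(Y_k)}{p_iY_k}\Big).$$

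As $T\to\infty$, the terms with $j=3$ dominate on the left and those with $k=1$ on the right. Thus

$$\Big(\frac1{q_2}-\frac1{q_1}\Big)\frac{e^{-\omega_3T}}{\omega_3T}\ \sim\ \Big(\frac1{p_2}-\frac1{p_3}\Big)\frac{e^{-\omega_2\omega_3T}}{\omega_2\omega_3T}.$$

Both coefficients are positive. Comparing exponents gives $\omega_2=1$, and comparing coefficients then gives $q_1=p_3$. ∎

THEOREM 4.1. *Consider a Bernoulli arm under Assumption 2.1.*

(i) *If $\mu$ is not of beta form, at most three contours are straight. If three are straight, their slopes $dr/dr'$ are $A$, $1$, $1/A$ for some $A\in(0,1)$.*

(ii) *For every $c\in(0,\frac12)$ there is a probability measure, not of beta form and with a smooth positive density, whose contours of levels $c$, $\frac12$, $1-c$ are straight.*

PROOF. (i) Let the contours of levels $c_1<c_2<c_3$ lie on the lines $s=k_i+p_it$. By Lemma 2.2, $0<p_1<p_2<p_3<1$. We assume that (15) fails and show that $\mu$ is of beta form. This suffices, because among four distinct slopes the first three and the last three cannot both satisfy (15).

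Multiplying $\mu$ by $e^{s_0\theta-t_0\psi}$ translates the contours and preserves the class of beta forms. We may therefore assume that $k_1=k_2=0$.

For large $t$ we have $\int e^{-t\ell_{p_i}}(\rho-c_i)e^{k_i\theta}d\mu=0$. By uniqueness of Laplace transforms, $\iota_i$ carries the signed measure $(\rho-c_i)e^{k_i\theta}\mu$ to its negative. Hence

$$\nu_i=|\rho-c_i|\,e^{k_i\theta}\mu\quad\text{is invariant under }\iota_i. \tag{16}$$

By Lemma 4.1, one of $W$ and $W^{-1}$, which we call $Z$, satisfies $\theta<Z(\theta)\le\theta+1$ for all large $\theta$. The forward $Z$-orbits of such points tend to $+\infty$.

*Step 1: the support is the whole line.* Regard $S$ as a subset of the $\theta$-axis. The support of $\nu_i$ is $S$, with $\theta_{c_i}$ removed if that point is isolated. If $S$ were bounded above, it would be bounded below by (16). Each $\iota_i$ would then exchange its extreme points, giving $p_1=p_2$. So $S$ is unbounded above.

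Far to the right, $S$ and its complement are both preserved by $U$ and $Z$. The $Z$-orbit of a distant point of $S$ shows that distant gaps of $S$ have length at most one. But the images of a distant gap under $U^n$ have unbounded lengths. So $S$ contains a right half-line.

The set of non-isolated points of $S$ is invariant under each $\iota_i$, and every $U$-orbit enters this half-line. Hence $S$ is the whole line, and $p_i=c_i$ by (6).

*Step 2: $k_3=0$.* By (14) and (16), for a Borel set $B$ avoiding the fixed point of $\iota_i$,

$$\mu(\iota_iB)=\int_B|\iota_i'|\,e^{k_i(\theta-\iota_i\theta)}\,d\mu .$$

Composing these formulas gives, for $B$ far to the right,

$$\mu(UB)=\int_BU'\,d\mu,\qquad \mu(WB)=\int_BW'e^{k_3\chi}\,d\mu . \tag{17}$$

Here $\chi$ is the sum of argument minus image over the two applications of $\iota_3$, so that

$$\chi(\theta)=(\gamma-1)(1+\omega_3)\theta+o(1)\to\infty .$$

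Fix a compact interval $K=[\alpha,\beta]$ far to the right. On $K$,

$$(\log (U^n)')'=\sum_{j<n}\big((\log U')'\circ U^j\big)\,(U^j)' .$$

The $j$th term is at most $Ce^{-\eta\gamma_1^j}\gamma_2^j$ in absolute value, where $1<\gamma_1<\gamma<\gamma_2$. So the functions $\log(U^n)'$ have a common Lipschitz constant $C_0$ on $K$. For an interval $I$ of length $|I|$, write $D(I)=\mu(I)/|I|$. By (17),

$$e^{-C_0|I|}\le D(U^nI)/D(I)\le e^{C_0|I|}\qquad(I\subset K). \tag{18}$$

Choose compact intervals $I_1\subset I_2\subset K$, each in the interior of the next. For large $n$,

$$U^nI_1\subset WU^nI_2\subset U^nK,$$

because $U$ expands while $W$ moves points a bounded distance. The ratio $\mu(U^nK)/\mu(U^nI_1)$ is bounded, by (17) and the Lipschitz estimate. Hence $\mu(WU^nI_2)/\mu(U^nI_2)$ stays away from zero and infinity. By (17) this forces $k_3=0$.

*Step 3: $\mu$ is a multiple of $d\theta$.* We now have $\mu(ZB)=\int_BZ'\,d\mu$ far to the right. Put $\xi_n=U^n\alpha$. The intervals

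$$B_j=Z^j[\xi_n,Z\xi_n),\qquad j\ge0,$$

partition $[\xi_n,\infty)$ and have length at most one. Since they are disjoint, the oscillation of $\log(Z^j)'$ on $B_0$ is at most $\int_{\xi_n}^\infty|(\log Z')'|\,d\theta$. This tends to zero as $n\to\infty$. Thus $D(B_j)=d_ne^{o(1)}$ uniformly in $j$, where $d_n=D(B_0)$.

The intervals $U^{-n}B_j$ partition $[\alpha,\infty)$, and their lengths tend to zero uniformly. By (18), those contained in $K$ also have $D=d_ne^{o(1)}$ uniformly. Therefore, for $\alpha<\theta<\beta$,

$$\mu[\alpha,\theta)=d_ne^{o(1)}(\theta-\alpha+o(1)).$$

So $\mu[\alpha,\theta)/(\theta-\alpha)$ does not depend on $\theta$. As $\beta$ is arbitrary, $\mu=C\,d\theta$ on a right half-line.

By (14) and (16), the signed measure $|\rho-p_i|(\mu-C\,d\theta)$ is invariant under $\iota_i$. The factor $|\rho-p_i|$ vanishes only at the fixed point of $\iota_i$. Hence the support of $\mu-C\,d\theta$ is invariant under each $\iota_i$, and so under $U$. Being bounded above, it is empty. Since $d\theta=d\rho/\{\rho(1-\rho)\}$, this proves (i).

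(ii) Take $(p_1,p_2,p_3)=(c,\frac12,1-c)$. Then $\iota_2(\theta)=-\theta$ and $\iota_3=\iota_2\iota_1\iota_2$. Successive reflections of $[\theta_c,0]$ by $\iota_1$ and $\iota_2$ tile an interval. This interval is the whole line, because a finite endpoint would be fixed by $U$.

Choose a smooth, positive, nonconstant function $f$ on $[\theta_c,0]$ which is constant near each endpoint. Extend it so as to be invariant under $\iota_1$ and $\iota_2$. The extension is smooth and bounded, and it is invariant under $\iota_3$ as well. Normalize it so that $d\mu=f\,d\rho$ is a probability measure. This measure is not of beta form, since $f$ is constant on an interval but not everywhere. By invariance,

$$\int(\rho-p_i)\,e^{-n\ell_{p_i}}f\,d\theta=0\qquad(n>0,\ i=1,2,3).$$

So the contour of level $p_i$ is the ray $(r+1)/(r+r'+2)=p_i$, exactly as for the uniform prior. ∎

**5. Concluding remarks.** Theorem 4.1 does not extend to all exponential families. For normal observations with unit variance and $d\mu=(2+\cos2\pi\theta)\,d\theta$, symmetry shows that the contour of level $c$ is the ray $s=ct$ whenever $2c$ is an integer.

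Theorem 3.1 gives the exact range of validity of Lemma 2.1\* and Theorem 2.1\* under Assumption 2.1. It does not restore Section 3 of [8]. Indeed Corollary 3.1\* fails at horizon two for every measure on $(0,1)$ satisfying that assumption. Along a contour, with $\rho_1,\rho_2$ the zeros of $H$,

$$\frac d{dt}\operatorname{Var}_x\rho=-E_x[(\rho-\rho_1)(\rho-\rho_2)H]<0 .$$

For two arms with equal means, the advantage $\Delta_2$ is the variance of the right arm's success probability minus that of the left arm's. In Corollary 3.1\*, take $(l_0,l_0')=(r_0,r_0')$ and $(m_2,n_2)=(0,0)$, and let $(m_1,n_1)$ be a forward displacement along the contour. Conditions (56)\* hold, but $\Delta_2<0$.

In this example the right arm is the more observed one, so Conjecture B is not contradicted. The present paper neither proves nor disproves that conjecture. I also claim no priority for noticing that [8] is defective. I recall that a correction appeared in 1985, but I have not been able to consult it.
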